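# The exact size of even-factorization statistics for parity games, and smaller universal trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimbert and Ibsen-Jensen proved the algorithm of Calude et al. correct from two properties of its statistics: they detect every play with even limsup, and they certify a long even factorization. We determine exactly how many states an automaton with these two properties needs. The answer is the size of Fijalkow's version of the Jurdziński–Lazić universal tree. We then show, by a probabilistic construction, that this tree is not optimal. For $n$ vertices and $M$ priorities, with $M/\log n\to\infty$ and $M=n^{o(1)}$, there are universal trees, and hence separating automata, that are smaller by a factor $n^{1/32-o(1)}$.

**Parity games.** We consider finite directed graphs whose edges carry priorities in $1\ldots M$. A priority given on a vertex is copied to its outgoing edges. The number of even priorities is $h=\lfloor M/2\rfloor$. An infinite play is won by Anke when the limsup of its priorities is even, and by Boris when it is odd. A graph is *odd* if the largest priority on each of its closed walks is odd. A positional winning strategy of Boris confines the play to an odd graph. Logarithms are in base 2.

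**Even factorizations.** The *dates* of a word $w=c_0\ldots c_{N-1}$ are $0,\ldots,N$. As in [8], an *even factorization of length $j$* consists of dates $t_0<\dots<t_j$ such that each factor $c_{t_i}\ldots c_{t_{i+1}-1}$ has an even maximum. Let $\nu(w)$ be the largest number of dates in an even factorization of $w$, so that the empty word has $\nu=1$. If $c$ is at least as large as every letter of $u$ and $v$, then

$$
\nu(ucv)=\begin{cases}\nu(u)+\nu(v)&\text{if $c$ is even,}\\ \max(\nu(u),\nu(v))&\text{if $c$ is odd,}\end{cases}\tag{1}
$$

because every factor from a date of $u$ to a date of $v$ has maximum $c$.

**Statistics.** An *automaton* is deterministic and finite, reads priorities, and has an absorbing target $\top$. Its *size* is the number of its other states. We call it

- *complete* if every infinite word with even limsup leads to $\top$;
- *$n$-certifying* if every word leading to $\top$ has an even factorization of length $n$;
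- *$n$-sound* if no path of an odd graph with at most $n$ vertices leads to $\top$.

Certifying implies sound, since among $n+1$ dates two are at the same vertex. A complete and sound automaton reduces parity games to reachability games. Up to exchanging the players, it is a strong separating automaton in the sense of [4].

Gimbert and Ibsen-Jensen [8] show that the statistics of Calude et al. [3] are complete and certifying. They bound their number by $O(n^{2.5431\ldots})$ for $M=\log n$, and by $n^{\log(M/\log n)+1.4427\ldots+o(1)}$ for $\log^2n\le M\le n^{o(1)}$. The constant in the second bound is $\log e$. The variants in [6, 5] certify even chains, a closely related notion.

**Universal trees.** Trees are rooted and ordered, with all leaves at the same depth, called the height. We write $|T|$ for the number of leaves. A tree $T$ *embeds* in a tree $U$ of the same height if both are leaves, or if the child subtrees of $T$ embed, in order, in distinct child subtrees of $U$. A tree of height $h$ is *$(n,h)$-universal* if every tree of height $h$ with at most $n$ leaves embeds in it.

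The smallest earlier construction we know of is Fijalkow's version [7] of the tree of Jurdziński and Lazić [10]. Its number of leaves is

$$
\Phi(n,h)=\sum_{i=1}^{n}\binom{\lfloor\log i\rfloor+h-1}{\lfloor\log i\rfloor}.
$$

Czerwiński et al. [4] prove that universal trees, and complete sound automata, are at least as large as the last term of this sum. This leaves a gap of up to a factor $n$.

Section 1 closes the gap for certifying automata, whose optimal size is exactly $\Phi(n,h)$. For such automata, $2.5431\ldots$ can be lowered to $2.3774\ldots$ and no further, while $1.4427\ldots$ cannot be lowered. Section 2 shows that universal trees and sound automata do lower the second constant, to $\log e-1/32=1.4114\ldots$.

These are results on the size of automata and trees. They do not depend on the time complexity of parity games, for which an unrefereed polynomial bound has recently been reported (see [9]).

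## 1 Size of certifying automata

**Theorem 1.** *For all $n\ge1$ and $M\ge2$, the least size of a complete $n$-certifying automaton is $\Phi(n,h)$.*

Put $\Phi(0,h)=0$, and $\Phi(n,0)=1$ for $n\ge1$. Applying Pascal's rule to the terms with $i\ge2$ gives the recurrence of [7]:

$$
\Phi(n,h)=\Phi(\lfloor n/2\rfloor,h)+\Phi(n,h-1)+\Phi(\lfloor (n-1)/2\rfloor,h)\qquad(n,h\ge1).\tag{2}
$$

The upper bound follows this recurrence.

**Lemma 2.** *Over the priorities $1\ldots2h+1$ there is an $n$-certifying automaton $\mathcal A(n,h)$ of size $\Phi(n,h)$ that is complete from each of its states.*

*Proof.* The automaton $\mathcal A(0,h)$ starts in $\top$. For $n\geq1$, $\mathcal A(n,0)$ loops on a single state.

Let $n,h\ge1$, $a=\lfloor n/2\rfloor$ and $b=\lfloor(n-1)/2\rfloor$. Priority $2h+1$ sends every state other than $\top$ back to the initial state. On the other priorities there are three stages.

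1. Run $\mathcal A(a,h)$ until it reaches its target.
2. Run $\mathcal A(n,h-1)$. If it reaches its target, go to $\top$. If priority $2h$ is read first, go to stage 3.
3. Run $\mathcal A(b,h)$ until it reaches its target, then go to $\top$.

The size is given by (2). A word with even limsup causes finitely many resets, and after the last one each stage ends, by induction.

If $\top$ is reached through the target of stage 2, the factorization exists by induction. Otherwise the word read since the last reset is $u\,(2h)\,v$, with $\nu(u)\ge a+1$ and $\nu(v)\ge b+1$. By (1) it has $\nu\ge a+b+2=n+1$. ∎

For the lower bound, call a graph *$(n,h)$-rich* if every word $w$ over $1\ldots2h$ with $\nu(w)\le n$ labels a path in it. Consider the reachable states of a complete $n$-certifying automaton, other than $\top$. They form an odd graph because the automaton is complete, and a rich graph because it is certifying. So Theorem 1 follows from the next lemma.

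The use of strongly connected components in its proof comes from [4]. Cutting around one large block follows an argument of Albert et al. [2] on layered permutations.

**Lemma 3.** *An odd $(n,h)$-rich graph $H$ has at least $\Phi(n,h)$ vertices.*

*Proof.* We use induction on $n+h$. The case $n=0$ is trivial. For $n\ge1$ the empty word requires a vertex, which settles $h=0$.

Let $n,h\ge1$. Delete the edges of priority above $2h$, and list the strongly connected components $C_1,\ldots,C_r$ in topological order. Since $H$ is odd, an edge of priority $2h$ leads to a strictly later component.

**Claim 1.** *Some component $C_s$ is $(n,h-1)$-rich.*

*Proof.* Otherwise choose, for each $i$, a word $w_i$ over $1\ldots2h-2$ with $\nu(w_i)\le n$ that labels no path of $C_i$. By (1), the word $w_1\,(2h-1)\,w_2\cdots(2h-1)\,w_r$ has $\nu\le n$, so it labels a path of $H$. By induction on $i$, this path is beyond $C_i$ after reading $w_i$. That is impossible for $i=r$. ∎

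Let $H_<$ and $H_>$ be the subgraphs induced by the components before and after $C_s$. Let $a\le n-1$ be largest such that $H_<$ is $(a,h)$-rich, and put $b=n-1-a$.

**Claim 2.** *The graph $H_>$ is $(b,h)$-rich.*

*Proof.* This is trivial if $b=0$. Otherwise some word $u$ over $1\ldots2h$ with $\nu(u)\le a+1$ labels no path of $H_<$. Let $v$ be a word over $1\ldots2h$ with $\nu(v)\le b$. By (1), $u\,(2h)\,v$ labels a path of $H$. After $u$ this path is in $C_s$ or later. Hence it reads $v$ inside $H_>$. ∎

By induction, $H$ has at least $\Phi(a,h)+\Phi(n,h-1)+\Phi(b,h)$ vertices. The terms defining $\Phi(\cdot,h)$ are nondecreasing, so this quantity is smallest when $|a-b|\le1$. It then equals $\Phi(n,h)$, by (2). ∎

To compare with [8], write $L=\log n$ and

$$
\Psi(n,h)=n\,(eh/L)^{L}=n^{\log(2h/\log n)+\log e}.
$$

**Corollary 4.** *As $n\to\infty$, the optimal size satisfies the following.*

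1. *If $M=\log n$, then $\Phi=\Theta\big(n^{\frac32\log3}/\sqrt{\log n}\big)$, where $\frac32\log 3=2.3774\ldots$.*
2. *If $h/L\to\infty$ and $h=n^{o(1)}$, then $\Phi=\Psi\cdot n^{o(1)}$.*
3. *If $n$ has the form $2^k+\lfloor2^k/k\rfloor$, the same holds whenever $h/L\to\infty$ and $h\le n$.*

*Proof.* Let $k=\lfloor L\rfloor$. We have

$$
2^{k-1}\binom{k+h-2}{k-1}\le\Phi\le n\binom{k+h-1}{k},
$$

and item 1 follows from Stirling's formula.

For items 2 and 3, the right-hand side is at most $n(e(k+h)/k)^k\le\Psi\cdot(1+L/h)^L=\Psi\cdot n^{o(1)}$. In the other direction,

$$
\frac{h^k}{k!}\ge\frac{(eh/L)^k}{e\sqrt k}=\frac{\Psi}{n}\cdot\frac{(eh/L)^{k-L}}{e\sqrt k}.
$$

Item 2 follows because $\Phi\ge2^{k-1}h^{k-1}/(k-1)!\ge\frac{n}{4h}\cdot\frac{h^k}{k!}$. In item 3, at least $n/(2k)$ terms of $\Phi$ are at least $h^k/k!$. Moreover $L-k\le2/k$, so $(eh/L)^{L-k}=O(1)$. ∎

## 2 Smaller universal trees

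Claim 1 joins unrelated words by an odd priority. This does not lengthen their even factorizations, but it may enlarge the odd graph needed to read them. A sound automaton can therefore hope to treat different words in different components. We build a tree that does so.

**From trees to automata.** The following translation is known [10, 4]. We include it in our conventions.

**Lemma 5.** *An $(n,h)$-universal tree $U$ yields a complete $n$-sound automaton of size $|U|$ over the priorities $1\ldots2h+1$.*

*Proof.* The states are the leaves, and the leftmost leaf is initial. On priority $2i+1$, move to the leftmost leaf below the ancestor of height $i$. On priority $2i$, move to the first leaf to the right of the subtree of the ancestor of height $i-1$, or to $\top$ if there is none.

If the limsup is $2i$, then eventually the ancestor of height $i-1$ never moves left, and it moves right at each occurrence of $2i$. So $\top$ is reached.

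Given an odd graph with at most $n$ vertices, build a tree of height $h$ whose root is the vertex set. The children of a set at height $i$ are its strongly connected components for the edges of priority at most $2i$, in topological order. Embed this tree in $U$, so that each vertex gets a leaf.

By downward induction on $i$, along an edge of priority $c\le2i$ the ancestor of height $i-1$ does not move left, and it moves right if $c=2i$. Hence, along any path, the automaton stays at or to the left of the leaf of the current vertex. It never reaches $\top$. ∎

**Rulers and fillers.** Fix $n\ge2$ and a real number $\sigma\ge7$. Put

$$
\eta=2^{-\sigma},\qquad Z=1+\eta+30\cdot3^{-\sigma},\qquad K=2\lceil\sigma\log(2n)\rceil.
$$

Weights and capacities are real numbers that are at least 1. In any sequence of capacities written below, entries smaller than 1 are deleted. Such a sequence *holds* a sequence of weights if the weights can be assigned, in order, to distinct entries that are at least as large. Its *cost* is the sum of $y^\sigma$ over its entries $y$.

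The *ruler* $J(y)$ is empty for $y<1$, and is the sequence $J(y/2),\,y,\,J(y/2)$ otherwise. The *filler* $F(x)$ consists of five copies of $J(x/3)$.

**Lemma 6.**

1. *$J(y)$ holds every sequence of weights with sum at most $y$, and costs at most $y^\sigma/(1-2\eta)$.*
2. *$F(x)$ holds every sequence of weights that are at most $x/3$ and have sum at most $x$. It costs at most $10\cdot3^{-\sigma}x^\sigma$.*

*Proof.* Assign to the middle entry of $J(y)$ the first weight at which the partial sum reaches half of the total. The weights on each side sum to at most $y/2$, so we can recurse. The cost bound holds because at most $2^i$ entries equal $y/2^i$.

For item 2, cut the weights greedily into maximal groups with sum at most $x/3$. Two consecutive groups sum to more than $x/3$, so there are at most five groups. ∎

**A first bound.** A ruler has an entry of half capacity on each side of its middle entry. To embed one given tree with good probability, it is enough to keep one of the two, on a random side.

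**Lemma 7.** *For $x\ge1$ there is a random tree $R(x,h)$ of height $h$, always with at most $x^\sigma Z^h$ leaves, in which each tree $T$ of height $h$ fails to embed with probability at most $|T|/x$.*

*Proof.* Toss an independent fair coin for each positive height. Let $R(x,0)$ be a leaf. The children of $R(x,h)$ are the trees $R(y,h-1)$, where $y$ runs through

$$
F(x),\ x,\ F(x),\ x/2,\ F(x)\qquad\text{or}\qquad F(x),\ x/2,\ F(x),\ x,\ F(x),
$$

according to the coin of height $h$. Both sequences cost at most $Zx^\sigma$, which gives the size bound.

We define a random number $X(T)\ge1$ such that $T$ embeds in $R(x,h)$ for all $x\ge X(T)$. For a leaf, $X=1$. Otherwise give each child $T_i$ the weight $X(T_i)$. Let $W$ be the sum of these weights and $a\ge b$ the two largest, with $b=0$ if there is only one child. It suffices that the chosen sequence holds the weights whenever $x\ge X(T)$.

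- **If $b\le W/3$,** put $X(T)=W$. Assign $a$ to the entry $x$ and the other weights to the fillers.
- **If $b>W/3$ and $a\le W/2$,** put $X(T)=W$. Both $a$ and $b$ are at most $x/2$, so they fit the entries $x$ and $x/2$ in either order. The other weights go to the fillers.
- **If $b>W/3$ and $a>W/2$,** put $X(T)=2(W-a)$ when $a,b$ occur in the same order as $x,x/2$, and $X(T)=2a$ otherwise. Here $a<2W/3<X(T)$. In the first case $a\le x$ and $b\le x/2$. In the second case both are at most $x/2$. The other weights sum to less than $W/6<x/3$ and go to the fillers.

The weights depend only on the coins below height $h$. Given those coins, the expectation of $X(T)$ is $W$ in all three cases. By induction $\mathbb E\,X(T)=|T|$, and Markov's inequality concludes. ∎

**Definition 8 (Good trees).** For $1\le x\le n$, a random tree is *$(x,p)$-good* if each tree $T$ of the same height with $|T|\le x$ fails to embed in it with probability at most $p|T|/n$.

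The *join* of trees of the same positive height is obtained by identifying their roots and concatenating their lists of children. We will use two rules, valid for $|T|\le n$.

- **Union rule.** Suppose that the children $T_i$ of $T$ are assigned, in order, to distinct children of a random tree, and that each fails there with probability at most $p|T_i|/n$. Then $T$ fails with probability at most $p|T|/n$.
- **Squaring rule.** If $T$ fails with probability at most $p|T|/n$ in each of two independent trees, it fails in their join with probability at most $p^2|T|/n$.

For $h\ge1$, let $B(x,h)$ be the join of $K/2$ independent copies of $R(2^{1/\sigma}x,h)$. A tree with at most $x$ leaves fails in each copy with probability at most $2^{-1/\sigma}$, hence in all of them with probability at most $1/(2n)$. So $B(x,h)$ is $(x,1/2)$-good, and it has at most $Kx^\sigma Z^h$ leaves.

A tree of height $h$ is determined by the depths of the lowest common ancestors of its consecutive leaves. Thus at most $(h+1)^n$ such trees have at most $n$ leaves. As in Adleman's argument [1], the join of $O(n\log(h+1))$ independent copies of $B(n,h)$ is universal with positive probability. For the best $\sigma$ this gives about $\Psi$ leaves. Repetition loses the factor $n$ that the coins saved.

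**A cheaper amplification.** Plain repetition multiplies the exponent of the failure probability by $2^{32}$ at the price of a factor $2^{32}$ in size. We obtain the same effect for a factor $2^{31}$. The idea is to spread the repetitions over 33 levels, where they also provide the room for an almost even split at any one of these levels.

**Lemma 9.** *There is an absolute constant $\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$. Let $p_j=2^{-2^{32j}}$. For all integers $j,h\ge0$ and all $1\le x\le n$, there is an $(x,p_j)$-good tree $U_j(x,h)$ of height $h$ that always has at most $2^{31j}Kx^\sigma Z^h$ leaves.*

We first derive the theorem.

**Theorem 10.** *For every $\delta>0$ there is a constant $C$ such that, for all $n\ge C$ and $C\log n\le h\le n$, there is an $(n,h)$-universal tree with at most*

$$
n^{-1/32+\delta}\,\Psi(n,h)=n^{\log(2h/\log n)+1.4114\ldots+\delta}
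$$

*leaves.*

*Proof.* Take $\sigma=\log(h/L)\ge\log C$, and let $j$ be least with $2^{32j}>n\log(h+1)$. Then $(h+1)^np_j<1$, so some outcome of $U_j(n,h)$ is universal.

Its size is at most $2^{31j}Kn^\sigma Z^h$. Here $2^{31j}K=O(n^{31/32}\log^3n)$ and $n^\sigma=(h/L)^L$. Since $h\eta=L$, we also have

$$
Z^h\le\exp\big(L+30\,(2/3)^\sigma L\big)\le e^Ln^{\delta/2}
$$

when $C$ is large. For $C$ large enough, the product is at most $n^{31/32+\delta}(eh/L)^L$. ∎

Together with Theorem 1, Corollary 4 and Lemma 5, this gives the announced separation.

**Corollary 11.** *Let $M/\log n\to\infty$. Suppose that $M=n^{o(1)}$, or that $M\le n$ and $n$ has the form $2^k+\lfloor2^k/k\rfloor$. Then there are $(n,h)$-universal trees, and complete $n$-sound automata, of size at most $n^{-1/32+o(1)}\,\Phi(n,h)$. They are polynomially smaller than every complete $n$-certifying automaton.*

*Proof of Lemma 9.* We use induction on $h$, for all $j$ and $x$ at once.

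If $h\le32$, take the tree whose root has capacity $x$ and in which an inner node of capacity $y$ has children with capacities $J(y)$. By Lemma 6 it never fails, and it has at most $(1-2\eta)^{-32}x^\sigma\le Kx^\sigma$ leaves. If $h\ge33$ and $j=0$, take $B(x,h)$.

Now let $h\ge33$ and $j\ge1$. Put $\varepsilon=4^{1/\sigma}-1\le1/4$ and $x^\pm=(1\pm\varepsilon)x/2$. Then

$$
x^++x^-=x,\qquad(x^+)^\sigma=4\eta x^\sigma,\qquad(x^-)^\sigma\le\eta x^\sigma/4.\tag{3}
$$

Call a node *balanced* if two of its children have more than $x^-$ leaves each. The tree $U_j(x,h)$ will be the join of two trees $P$ and $Q$. The second treats the trees that have a balanced node at depth less than 33, and the first treats all others.

**The tree $P$.** Let $P_0=U_j(x,h-33)$. For $1\le i\le33$, the children of $P_i$ follow the sequence

$$
F(x),\ x^-,\ F(x),\ x,\ F(x),\ x^-,\ F(x).
$$

The middle entry carries $P_{i-1}$. Every other entry $y$ carries $U_j(y,h-34+i)$. Put $P=P_{33}$.

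**Claim 3.** *Let $T$ have height $h-33+i$, at most $x$ leaves, and no balanced node at depth less than $i$. Then $T$ fails in $P_i$ with probability at most $p_j|T|/n$.*

*Proof.* For $i=0$ this is the goodness of $P_0$. For $i\ge1$, assign a largest child of $T$ to $P_{i-1}$, where induction on $i$ applies. The root is not balanced, so the second largest child, if any, has at most $x^-$ leaves. Assign it to the entry $x^-$ on its side. The remaining children have at most $x/3$ leaves each and go to the fillers. The union rule concludes. ∎

**The tree $Q$.** If $x^+<1$, then $x<2$, no tree with at most $x$ leaves has a balanced node, and we omit $Q$.

Otherwise, for $1\le y\le x^+$, let $Q_0(y)=U_{j-1}(y,h-33)$. For $1\le i\le33$, the children of $Q_i(y)$ are independent trees $Q_{i-1}(z)$, where $z$ runs through two rulers $J(y),J(y)$. Put $Q=Q_{33}(x^+)$ and $p=p_{j-1}$.

The tree $Q_i(y)$ is the join of two independent halves, one for each ruler. By Lemma 6, the two rules and induction on $i$,

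$$
Q_i(y)\text{ is }\big(y,p^{2^i}\big)\text{-good.}\tag{4}
$$

The next claim says that $Q_i(x^+)$ also takes trees of almost twice its capacity, if they split evenly in time. Only one squaring is lost.

**Claim 4.** *Let $T$ have height $h-33+i$, at most $x$ leaves, and a balanced node at depth less than $i$. Then $T$ fails in $Q_i(x^+)$ with probability at most $p^{2^{i-1}}|T|/n$.*

*Proof.* We use induction on $i\ge1$.

*If the root is balanced,* cut its list of children between two children that have more than $x^-$ leaves. Each part has fewer than $x-x^-=x^+$ leaves. So the first ruler holds the first part, and the second ruler holds the second. Apply (4) for $i-1$ and the union rule.

*Otherwise* $i\ge2$, and some child $T'$ has a balanced node at depth less than $i-1$. Since $|T'|>2x^-$, the other children have fewer than $\varepsilon x\le x^+/2$ leaves in total.

In either half of $Q_i(x^+)$, assign $T'$ to the middle entry, which carries a copy of $Q_{i-1}(x^+)$. Assign the other children to the two rulers $J(x^+/2)$ around it. Use the induction hypothesis for $T'$ and (4) for the others. By the union rule, $T$ fails in this half with probability at most $p^{2^{i-2}}|T|/n$. The squaring rule concludes. ∎

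Since $p_{j-1}^{2^{32}}=p_j$, Claims 3 and 4 with $i=33$ show that the join of $P$ and $Q$ is $(x,p_j)$-good.

**The number of leaves.** Let $N=2^{31j}Kx^\sigma Z^h$ be the bound to be proved. The tree $P_0$ has at most $Z^{-33}N$ leaves. By (3) and Lemma 6, the side entries at each level of $P$ cost at most $(\eta/2+40\cdot3^{-\sigma})x^\sigma$. Hence

$$
|P|\le\Big(Z^{-33}+33\big(\eta/2+40\cdot3^{-\sigma}\big)\Big)N.
$$

The capacities at depth 33 in $Q$ cost at most $\big(2/(1-2\eta)\big)^{33}\cdot4\eta x^\sigma$ in total. They carry trees of index $j-1$, which saves a factor $2^{31}$. Hence

$$
|Q|\le16\,\eta\,(1-2\eta)^{-33}N.
$$

Both coefficients of $N$ depend only on $\sigma$. As $\sigma\to\infty$ we have $3^{-\sigma}=o(\eta)$, so their sum is

$$
1-33\eta+\tfrac{33}{2}\eta+16\eta+o(\eta)=1-\tfrac12\eta+o(\eta).
$$

This is at most 1 once $\sigma$ exceeds an absolute constant $\sigma_0$. ∎

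The constant $1/32$ has not been optimized. In the range of Corollary 11, a factor $n^{31/32+o(1)}$ still separates our upper bound from the lower bound of [4]. Theorem 10 needs $M\ge C'\log n$ for a large constant $C'$, so it leaves open whether sound automata can beat the exponent $2.3774\ldots$ at $M=\log n$.
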